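# Symmetrization in Network Flows for Lyapunov Equations: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a projection flow can gain from symmetry when a network solves a Lyapunov equation $AX+XA^T=C$. Deng, Hong, Anderson and Shi studied a "consensus + projection" flow and a variant with a symmetrization term. Let $r$ and $r_s$ be the rates of these flows on a connected undirected graph with $n$ nodes. For uniquely solvable equations with uniformly well-conditioned local equations, and for gains above an explicit threshold, we prove that $r_s=O(\sqrt{r/n})$. Our main result is that the exponent $1/2$ is optimal: for every $\theta>1/2$ there is a family of such equations, of a size depending only on $\theta$, along which $r\to0$ and $r_s\ge r^\theta$. Both statements come from a result on the Lyapunov operator itself. If $\|A\|\le1$ and the smallest singular value of the operator is at most $\varepsilon$, then its smallest singular value on symmetric matrices is, in the worst case over all sizes, $\varepsilon^{1/2+o(1)}$. This gives the sharp exponent for a gap first observed by Byers and Nash. The extremal matrices are necessarily unstable, and we obtain them by an existence argument based on invariant theory.

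**Keywords:** Network flows; Lyapunov equations; symmetrization; convergence rate; separation.

## 1 Introduction

A network can solve a linear equation by letting each node combine consensus with projection onto the solutions of its own rows [2]. Matrix equations have been treated both by distributed optimization [3, 4] and by projection flows [1]. For equations with a symmetric solution, Deng, Hong, Anderson and Shi [1] added a term that attracts each state to the symmetric matrices. Their Theorem 2 proves exponential convergence and bounds the rate in terms of the gains and the graph. That bound does not involve the data, and it does not compare the flows with and without the new term.

The comparison is most natural for Lyapunov equations, where a symmetric right-hand side makes the unique solution symmetric. It leads to an older question about the operator $X\mapsto AX+XA^T$. Byers and Nash [5] asked whether its smallest singular value, the *separation*, is attained at a symmetric matrix. They proved this for stable $A$ and found counterexamples in general, although their examples suggested that symmetric matrices are nearly optimal. The analogous assertion for the largest singular value was proved up to order five by Chen and Tian [6] and disproved in order seven by Kressner and Vandereycken [7]. Related interlacing questions are studied in [8]. These works concern the order in which the symmetric and skew-symmetric singular values occur. They do not determine how far apart the two smallest ones can be.

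In this paper, we find the sharp exponent of that gap and transfer it to the flows.

1. [Limitation] For every real $A$, the separation $\sigma$ and its symmetric counterpart $\sigma_s$ satisfy $\sigma_s^2\le2\sqrt2\,\|A\|\,\sigma$.
2. [Sharpness] For every integer $p\ge2$ there are matrices $A_t$ of fixed size, with $\|A_t\|\le1$, for which $\sigma=O(t^{2p+1})$ and $\sigma_s=\Omega(t^{p+2})$ as $t\to0$. Hence the exponent in the limitation cannot be improved, even with a constant depending on the size.
3. [Network flows] For uniquely solvable equations with well-conditioned local equations and sufficiently large gains, symmetrization raises the rate from $r$ to at most a constant times $\sqrt{r/n}$, and the exponent of $r$ is optimal. For Hurwitz $A$, it gains at most a constant factor.

The second item is the main contribution. Its proof uses the first fundamental theorem of invariant theory [9] and the Kempf–Ness theorem [10]. It also borrows the averaged constant-term operation from Speer's analytic renormalization [12]. Our Lemma 3 is analogous to the independence of connected subgraph densities [13], and it separates rational functions by their highest-order poles, as in the theory of hyperplane arrangements [14].

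Section 2 defines the problem and gives an example. Section 3 states the results on the Lyapunov operator, Section 4 states those on the flows, and Section 5 concludes. Appendix A collects the quoted results, and the remaining appendices contain the proofs.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse and $\mathbf e_i$ for a coordinate vector. Graphs are connected and undirected. A graph $\mathrm G$ has neighbor sets $\mathcal N_i$ and Laplacian $L_{\mathrm G}$, whose smallest positive eigenvalue is $\lambda_{\mathrm G}$. The swap matrix $P$ is defined by $P(x\otimes y)=y\otimes x$.

## 2 Problem Definition

### 2.1 Matrix Equation and Flows

Let $n\ge2$, $A\in\mathbb R^{n\times n}$ and $C=C^T$. Consider
$$\mathcal L(X):=AX+XA^T=C. \tag{1}$$
Define
$$\sigma(A)=\min_{X\ne0}\frac{\|\mathcal L(X)\|_F}{\|X\|_F},\qquad \sigma_s(A)=\min_{X=X^T\ne0}\frac{\|\mathcal L(X)\|_F}{\|X\|_F}.$$
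The symmetric and skew-symmetric matrices form orthogonal invariant subspaces of $\mathcal L$, so the first minimum is attained in one of them. If $\mathcal L$ is invertible and $T(A):=(A\otimes I+I\otimes A)^{-1}$, then
$$\|T(A)\|=1/\sigma(A),\qquad \|T(A)(I+P)\|=2/\sigma_s(A). \tag{2}$$

Under the column partition of [1], node $i$ of an $n$-node graph holds the $i$-th column of (1). This is the equation
$$H_i\operatorname{vec}X=C\mathbf e_i,\qquad H_i=\mathbf e_i^T\otimes A+(\mathbf e_i^TA)\otimes I.$$
Let $\mathcal P_i$ be the projection onto its solution set, and let $\Pi=(I-P)/2$. The two flows are
$$\dot x_i=K\sum_{j\in\mathcal N_i}(x_j-x_i)+\mathcal P_i(x_i)-x_i, \tag{3}$$
$$\dot x_i=K\sum_{j\in\mathcal N_i}(x_j-x_i)+\mathcal P_i(x_i)-x_i-K_s\Pi x_i. \tag{4}$$
Put $J=\operatorname{diag}\{H_i^\dagger H_i\}$. When $\mathcal L$ is invertible, their exponential rates are
$$r=\lambda_{\min}(J+KL_{\mathrm G}\otimes I),\qquad r_s=\lambda_{\min}(J+KL_{\mathrm G}\otimes I+K_sI\otimes\Pi).$$

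### 2.2 A Motivating Example

Index the coordinates of $\mathbb R^9$ modulo $9$. For $0<t\le1$, let $A_t\mathbf e_k=w_k\mathbf e_{k+1}$, where
$$(w_0,\dots,w_8)=(t,1,1,t^2,t,1,t^2,t,t^2).$$
Then $\|A_t\|=1$ and $A_t=t\,gZg^{-1}$. Here $Z$ is the cyclic shift, $g=\operatorname{diag}\{t^{-h_k}\}$ and $h=(0,0,1,2,1,1,2,1,1)$. Since $Z^9=I$,
$$T(Z)=\tfrac12\sum_{j=0}^8(-1)^jZ^j\otimes Z^{8-j}.$$

The entry of $T(A_t)$ taking $(a,b)$ to $(c,d)$ therefore vanishes unless $c+d\equiv a+b-1$, in which case it is $\pm\frac12t^{-1+h_a+h_b-h_c-h_d}$. The power $t^{-5}$ occurs only for $\{a,b\}=\{0,1\}$ and $\{c,d\}=\{3,6\}$. Reading off the signs gives
$$T(A_t)=\tfrac12t^{-5}(\mathbf e_6\otimes\mathbf e_3-\mathbf e_3\otimes\mathbf e_6)(\mathbf e_0\otimes\mathbf e_1-\mathbf e_1\otimes\mathbf e_0)^T+O(t^{-4}).$$
The leading term annihilates symmetric matrices. Thus $\sigma(A_t)\sim t^5$, whereas $\sigma_s(A_t)=\Omega(t^4)$.

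### 2.3 Problem of Interest

The example shows that symmetry can change the order of the separation. We ask for the largest possible change, and for its effect on (3) and (4). The statements about flows use two assumptions.

**Assumption 1.** The operator $\mathcal L$ is invertible.

**Assumption 2.** The gains satisfy $K\lambda_{\mathrm G}\ge2$ and $K_s\ge2$.

We measure the conditioning of the local equations by
$$\gamma(A)=\min_i\sqrt{\lambda_{\min}(H_iH_i^T)}\,\big/\,\|A\|,$$
which is positive under Assumption 1. Direct multiplication gives
$$H_iH_i^T=(A+a_{ii}I)(A+a_{ii}I)^T+\Big(\sum_{j\ne i}a_{ij}^2\Big)I. \tag{5}$$
In particular, $\gamma$ is bounded below whenever every row of $A$ has an off-diagonal part comparable to $\|A\|$.

## 3 Separation on Symmetric Matrices

In this section, we compare $\sigma_s$ with $\sigma$.

### 3.1 A Square-Root Limitation

**Theorem 1.** Every real square matrix $A$ satisfies
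$$\sigma_s(A)^2\le2\sqrt2\,\|A\|\,\sigma(A).$$

The proof is in Appendix B.

### 3.2 Sharpness of the Exponent

**Theorem 2.** For every integer $p\ge2$ there are an integer $N$, a constant $c>0$ and matrices $A_t\in\mathbb R^{N\times N}$, $0<t\le1$, such that
$$\|A_t\|\le1,\qquad 0<\sigma(A_t)\le c^{-1}t^{2p+1},\qquad \sigma_s(A_t)\ge c\,t^{p+2}.$$
The matrices $A_t$ are diagonalizable over $\mathbb R$.

The proof is in Appendix C.

**Remark 1.** Since $(p+2)/(2p+1)\to1/2$, no inequality $\sigma_s\le C_n\|A\|^{1-\theta}\sigma^\theta$ with $1/2<\theta\le1$ holds in every size $n$. Taking the supremum over all sizes, Theorems 1 and 2 give
$$\sup\{\sigma_s(A):\|A\|\le1,\ \sigma(A)\le\varepsilon\}=\varepsilon^{1/2+o(1)}\qquad(\varepsilon\to0).$$

**Remark 2.** As in Section 2.2, the matrices have the form $t\,g_tDg_t^{-1}$ with $D$ fixed. Invariant theory supplies $g_t$ once finitely many sums over the spectrum of $D$, indexed by trees, vanish. We first solve these equations formally. We then show that any finite part of a formal solution is realized by a real diagonal matrix.

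## 4 Convergence Rate of the Symmetrization Flow

### 4.1 Rate Limitation and Its Sharpness

**Theorem 3.** Under Assumptions 1 and 2, the following statements hold, with $\gamma=\gamma(A)$.

(i) On every graph,
$$r\le r_s\le\frac8{\gamma^2}\sqrt{\frac rn}.$$

(ii) If $A$ is Hurwitz, then $r_s\le8\gamma^{-2}r$.

(iii) For every integer $p\ge2$ there are $n$, $c>0$ and matrices $\hat A_t\in\mathbb R^{n\times n}$, $0<t\le1$, satisfying Assumption 1 and $\gamma(\hat A_t)\ge1/3$, for which
$$r\le c^{-1}t^{4p+2},\qquad r_s\ge c\,t^{2p+4}.$$
These bounds hold on every $n$-node graph and for all gains satisfying Assumption 2. In particular, if $\theta>(p+2)/(2p+1)$, then $r_s\ge r^\theta$ for all small $t$.

The proof is in Appendix D.

### 4.2 Discussions

The dependence on $\gamma$ in (i) cannot be removed. Take
$$A=\begin{bmatrix}2&1&0\\1&2&0\\0&0&-1+\varepsilon\end{bmatrix},\qquad 0<\varepsilon<1,$$
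and fix the graph and the gains. The projector $H_3^\dagger H_3$ selects the third column of $X$ for every $\varepsilon$. By (5), the other two projectors are continuous at $\varepsilon=0$. The common kernel of the three limiting projectors is spanned by $\mathbf e_3(\mathbf e_1-\mathbf e_2)^T$, which is not symmetric. Hence $r\to0$ while $r_s$ stays bounded away from zero.

In this example, node 3 solves an ill-conditioned equation exactly through its projection, and symmetrization passes the result to the transposed entries. In Theorem 3(iii), every $H_i$ has condition number at most $6$, so the gain comes from the Lyapunov operator itself.

## 5 Conclusion

This paper has established a square-root law, with optimal exponent, for the effect of symmetry on the separation of a Lyapunov operator. The same law governs the symmetrization flow when the solution is unique, the local equations are well conditioned and the gains are large enough. The construction gives no explicit bound on the size needed for a given $p$. It remains open what the best exponent is in each fixed size, and whether the $o(1)$ in Remark 1 can be replaced by a constant factor.

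# Appendices

## A Preliminaries

Let $W$ be the space of tuples $z=(D,R,u_1,u_2,v_1,v_2)$, where $D$ is $N\times N$, $R$ is $N^2\times N^2$, and the remaining entries are $N$-vectors. Give $W$ the Euclidean norm of all coordinates. The group $GL_N$ acts by
$$g\cdot z=\big(gDg^{-1},\ (g\otimes g)R(g\otimes g)^{-1},\ g^{-T}u_1,\ g^{-T}u_2,\ gv_1,\ gv_2\big).$$

A *diagram* is a nonempty finite directed multigraph whose vertices are labeled by the entries of $z$. A $v_j$-vertex has one outgoing wire, and a $u_i$-vertex has one incoming wire. A $D$-vertex has one of each, and an $R$-vertex has an ordered pair of each. The *value* of a diagram is obtained by putting an index on every wire, multiplying the corresponding tensor entries and summing over all indices. It is a homogeneous invariant polynomial in $z$ of positive degree.

**Lemma 1** ([9, 10, 11]). For the action of $GL_N(\mathbb C)$ on the complexification of $W$, the following hold.

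(i) The algebra of invariant polynomials is generated by the values of connected diagrams.

(ii) If $g\mapsto\|g\cdot z\|^2$ has a critical point at the identity, then the orbit of $z$ is closed.

(iii) Distinct closed orbits are separated by an invariant polynomial.

Part (i) is the first fundamental theorem for mixed tensors, and part (ii) is due to Kempf and Ness.

**Lemma 2** ([5]). If $A$ is Hurwitz, then $\sigma_s(A)=\sigma(A)$.

## B Proof of Theorem 1

We may assume $\|A\|=1$, so that $\sigma_s\le2$. If $\sigma=\sigma_s$, the claim is immediate. Otherwise choose a skew-symmetric $S$ with $\|S\|_F=1$ such that $E=\mathcal L(S)$ has norm $\sigma$.

The matrix $Y=AS-SA^T$ is symmetric and $\mathcal L(Y)=AE-EA^T$. Therefore
$$\sigma_s\|Y\|_F\le2\sigma.$$

Next, let $v$ minimize $\|Av\|$ over unit vectors. Since $2AS=Y+E$ and $E$ is skew-symmetric,
$$\sigma_s\le\|\mathcal L(vv^T)\|_F\le2\|Av\|\le2\|AS\|_F=\big(\|Y\|_F^2+\sigma^2\big)^{1/2}.$$
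Together these give $\sigma_s^4\le\sigma_s^2\|Y\|_F^2+\sigma_s^2\sigma^2\le8\sigma^2$. ∎

## C Proof of Theorem 2

### C.1 Realization of Formal Spectra

Let $\mathcal C=\{1,2\}^2$ be a set of *colors*. A *weighted spectrum* $\mu$ is a finite list of atoms $(\lambda_a,c_a,w_a)\in\mathbb R\times\mathcal C\times\mathbb R$ such that $\lambda_a+\lambda_b\ne0$ for all $a,b$, including $a=b$. The weights $w_a$ are arbitrary real numbers.

For a forest $F$ on $\{1,\dots,m\}$, put
$$\pi_F(x)=\prod_{\{k,l\}\in F}(x_k+x_l).$$
We consider families $f=(f_c)_{c\in\mathcal C^m}$ of rational functions of $x_1,\dots,x_m$. Such a family is an *elementary kernel* of order $m$ if it has a single nonzero component, and that component is $q/\pi_F$ with $q$ a monomial. Let $\mathcal K_m$ be the span of the elementary kernels. Let $\mathcal K_m^p$ be the finite-dimensional span of those with $\deg q\le p$. For $f\in\mathcal K_m$, set
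$$\mu(f)=\sum_{a_1,\dots,a_m}w_{a_1}\cdots w_{a_m}\,f_{(c_{a_1},\dots,c_{a_m})}(\lambda_{a_1},\dots,\lambda_{a_m}). \tag{6}$$

These linear functionals have two properties.

- They are invariant under simultaneous relabeling of the variables and their colors.
- They are multiplicative on products of kernels in disjoint sets of variables.

Call any family $\Phi$ of real linear functionals on the spaces $\mathcal K_m$ with these two properties a *formal spectrum*.

**Lemma 3.** For every formal spectrum $\Phi$ and every $p$, some weighted spectrum agrees with $\Phi$ on $\mathcal K_1^p,\dots,\mathcal K_p^p$.

*Proof.* Let $\mathcal Z_m\subseteq\mathcal K_m^p$ be spanned by the elementary kernels with disconnected $F$ and $\deg q\le p$, together with the differences between elements of $\mathcal K_m^p$ and their relabelings. An elementary kernel with disconnected $F$ is a product of two of lower order. Hence agreement of $\mu$ and $\Phi$ in all orders below $m$ implies agreement on $\mathcal Z_m$.

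Choose elementary kernels $f_{m,1},\dots,f_{m,d_m}$ forming a basis of $\mathcal K_m^p/\mathcal Z_m$. Put $\Theta_m(\mu)=(\mu(f_{m,k}))_k\in\mathbb R^{d_m}$, and define $\Theta_m(\Phi)$ likewise. It suffices to solve $\Theta_m(\mu)=\Theta_m(\Phi)$ for all $m\le p$.

**Step 1: A perturbation that first appears in order $m$.** A *cluster* $\nu$ with center $y>0$ is a finite list $(\eta_b,\alpha_b,c_b,\omega_b)$ with $\eta_b\in\{y,-y\}$, colors $c_b$ and real $\alpha_b,\omega_b$. We require $\alpha_b+\alpha_{b'}\ne0$ whenever $\eta_b=-\eta_{b'}$. For small $\tau\ne0$, the cluster defines a weighted spectrum $\nu_\tau$ with atoms
$$(\eta_b+\tau^m\alpha_b,\ c_b,\ \tau^{m-1}\omega_b).$$

Append to $\mu$ finitely many clusters whose centers differ from each other and from every $|\lambda_a|$. The result is a weighted spectrum for small $\tau\ne0$.

Consider a term of (6), for an elementary kernel of order at most $m$, in which $k\ge1$ vertices of the forest are assigned to new atoms. Call an edge *resonant* if its ends are assigned to new atoms with opposite $\eta$. Such an edge has denominator $\tau^m(\alpha_b+\alpha_{b'})$, and all other denominators are nonzero at $\tau=0$. The number $e$ of resonant edges is at most $k-1$. The term is thus a function smooth at $\tau=0$, multiplied by $\tau$ to the power
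$$(m-1)k-me=(m-k)+m(k-1-e)\ge0.$$
This exponent is zero only if the forest is a tree on $m$ vertices with every edge resonant. In that case all vertices are assigned to one cluster.

Consequently $\psi_\nu(f)=\lim_{\tau\to0}\nu_\tau(f)$ exists on $\mathcal K_m^p$ and vanishes on $\mathcal Z_m$. We identify $\psi_\nu$ with the vector $(\psi_\nu(f_{m,k}))_k$. For the enlarged spectrum, $(\Theta_1,\dots,\Theta_m)$ is smooth in $\tau$ and the parameters $w_a,\omega_b$ near $\tau=0$. Its value at $\tau=0$ is
$$\Big(\Theta_1(\mu),\dots,\Theta_{m-1}(\mu),\ \Theta_m(\mu)+\sum_\nu\psi_\nu\Big). \tag{7}$$

Multiplying all $\omega_b$ by $\beta$ multiplies $\psi_\nu$ by $\beta^m$. Negating all $\alpha_b$ and all $\omega_b$ multiplies it by $(-1)^{m-1}(-1)^m=-1$. Every real multiple of $\psi_\nu$ is therefore obtained with the same center.

**Step 2: The vectors $\psi_\nu$ span $\mathbb R^{d_m}$, even if finitely many centers are forbidden.** Suppose that all permitted $\psi_\nu$ annihilate $f\in\mathcal K_m^p$. We show that $f\in\mathcal Z_m$. By averaging, we may assume that $f$ is invariant under relabeling.

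Fix $c\in\mathcal C^m$. Modulo the linear forms $x_k+x_l$ on the edges of a tree, every variable equals $\pm x_1$. Canceling one of these forms from the denominator disconnects the tree. Hence
$$f_c=\sum_{F\text{ a tree}}\frac{q_F(x_1)}{\pi_F(x)}+g_c,$$
where the $q_F$ are polynomials in one variable, and $g_c$ is a combination of terms with disconnected forests and numerator degree at most $p$.

Take $\epsilon\in\{\pm1\}^m$ with $\epsilon_1=1$, and use the cluster $(\epsilon_ky,\alpha_k,c_k,\omega_k)$, $k=1,\dots,m$. The coefficient of $\omega_1\cdots\omega_m$ in $\nu_\tau(f)$ is
$$m!\,\tau^{m(m-1)}f_c(y\epsilon+\tau^m\alpha).$$
Its limit must vanish. Thus
$$\sum_{F\sim\epsilon}\frac{q_F(y)}{\pi_F(\alpha)}=0,$$
where $F\sim\epsilon$ means that every edge of the tree $F$ joins opposite signs.

This holds on an open set of $(y,\alpha)$, so it is an identity of rational functions. Substitute $y=x_1$ and $\alpha=x$, and sum over $\epsilon$. Each tree has exactly one such sign pattern, so $f_c=g_c$. Since $c$ was arbitrary, $f\in\mathcal Z_m$.

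**Step 3: Induction on $m$.** We construct $\mu$ with $\Theta_k(\mu)=\Theta_k(\Phi)$ for $k\le m$, such that the derivative of $(\Theta_1,\dots,\Theta_m)$ with respect to the weights is surjective. For $m=0$, take the empty list.

Suppose that $\mu$ has these properties for $m-1$. By Step 2, we can choose two families of $d_m$ clusters, with all centers distinct and different from the $|\lambda_a|$, such that the vectors of each family form a basis. Replace the vectors of the second family by real multiples so that the last component of (7) equals $\Theta_m(\Phi)$.

Now vary the old weights and one scale factor $\beta$, near $1$, for each cluster of the first family. The derivative of (7) in these parameters is block triangular with surjective diagonal blocks. By the implicit function theorem, for small $\tau\ne0$ there are nearby parameters that solve all the equations up to order $m$, with the derivative still surjective. For fixed $\tau$, these parameters affect only the weights. This completes the induction. ∎

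### C.2 A Formal Spectrum That Cancels All Trees

For a rational function $h(y_1,\dots,y_k)$, fix an order of the variables. Take the constant term of the Laurent expansion at zero in the first variable, then in the second, and so on. Let $\operatorname{CT}h$ be the average of the results over all $k!$ orders.

The operation $\operatorname{CT}$ is linear, and it is invariant under permutations and sign changes of the variables. It annihilates homogeneous functions of nonzero degree, because each extraction preserves homogeneity and degree. It is multiplicative on functions of disjoint sets of variables, because a uniformly random order induces independent uniform orders on the two sets.

For two colors, define
$$\rho\big((i,j),(i',j')\big)=(i'-i)(j'-j).$$
This is symmetric in the two colors, and it changes sign when only $i$ and $i'$ are exchanged.

For a perfect matching $M$ of $\{1,\dots,m\}$, let $\operatorname{Res}_Mf_c$ be the restriction of $\pi_Mf_c$ obtained by giving the two ends of each edge $w\in M$ the values $y_w$ and $-y_w$. The restriction is well defined, since no denominator $x_k+x_l$ with $\{k,l\}\notin M$ becomes identically zero. For $f_c=q/\pi_F$, it vanishes unless $M\subseteq F$. Set
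$$\Phi(f)=\sum_{c\in\mathcal C^m}\ \sum_M\ \Big(\prod_{\{k,l\}\in M}\rho(c_k,c_l)\Big)\operatorname{CT}\big(\operatorname{Res}_Mf_c\big). \tag{8}$$
For odd $m$ the sum is empty.

The choice of which end receives $y_w$ does not affect (8), and $\Phi$ is invariant under relabeling. For a product of elementary kernels, only matchings that respect the two factors contribute, so $\Phi$ is multiplicative. Thus $\Phi$ is a formal spectrum.

**Lemma 4.** For every $p\ge2$ there are a real diagonal matrix $D$, for which $T=T(D)$ exists, and real vectors $u_1,u_2,v_1,v_2$ with the following properties.

(i) $(u_1\otimes u_2)^TT(v_1\otimes v_2)=1$.

(ii) With $R=T(I+P)$, a diagram has value zero whenever its underlying undirected graph is a tree and it has at most $p$ $v$-vertices and at most $p$ $D$-vertices.

*Proof.* Apply Lemma 3 to (8), and write the colors of the resulting atoms as $c_a=(i_a,j_a)$. Put
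$$D=\operatorname{diag}\{\lambda_a\},\qquad u_i=\sum_{a:\,i_a=i}w_a\mathbf e_a,\qquad v_j=\sum_{a:\,j_a=j}\mathbf e_a.$$
The quantity in (i) is the value of $\mu$ on the kernel $1/(x_1+x_2)$ with colors $(1,1)$ and $(2,2)$. By (8), it equals $1$. We prove (ii) in three steps.

**Step 1: Expansion into kernels.** Consider a connected diagram with $m$ $v$-vertices, $\ell$ $D$-vertices and $e$ $R$-vertices. It also has $m$ $u$-vertices. Hence it has $2m+\ell+e$ vertices and $m+\ell+2e$ wires, so
$$e\ge m-1,\quad\text{with equality exactly for trees}. \tag{9}$$

Now let the diagram be a tree. Expanding $R=T+TP$ amounts to choosing a *routing*: at each $R$-vertex, the two wires either go straight or cross. A routing joins the wires into $m$ strands. Each strand runs from some $v_j$ to some $u_i$, and we give it the color $(i,j)$.

Form a graph $F$ on the strands with one edge for each $R$-vertex. It is connected and has $m-1$ edges, so it is a tree. Since $D$ and $T$ are diagonal, each strand carries a single index. The routing therefore contributes $\mu(q/\pi_F)$, with the colors just assigned, where $q$ has one factor $x_k$ for each $D$-vertex on strand $k$. As $m,\ell\le p$, we may replace $\mu$ by $\Phi$.

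**Step 2: Grouping the routings.** By (8), the value of the diagram is a sum over routings and over sets $M$ of $R$-vertices that meet each strand exactly once. We may assume that $m=2k$, so that $|M|=k\ge1$.

Fix $M$ and the routing outside $M$, and cut the strands at the vertices of $M$. The condition on $M$ says that every piece runs either from a $v$-vertex to $M$ or from $M$ to a $u$-vertex. This does not depend on the routing at $M$, so all $2^k$ such routings occur together. We show that their total contribution vanishes.

At $w\in M$, give the incoming pieces the variables $y_w,-y_w$ and the outgoing pieces the variables $z_w,-z_w$, in the order of the wires. The $D$-vertices and the $k-1$ remaining $R$-vertices contribute a function
$$h(y,z)=\frac{\pm\,\text{a monomial}}{\prod_{b=1}^{k-1}(\xi_b\pm\xi_b')},$$
where $\xi_b,\xi_b'$ are among the $2k$ variables. For each $b$, they belong to different vertices of $M$, since otherwise the diagram would contain a cycle.

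Put $\epsilon_w=1$ for a straight routing at $w$ and $\epsilon_w=-1$ for a crossing. The routing sets $z_w=\epsilon_wy_w$. A crossing also exchanges the $u$-labels of the two strands, which negates their factor $\rho$. Up to a constant factor, the total contribution is therefore
$$\sum_{\epsilon\in\{\pm1\}^M}\Big(\prod_w\epsilon_w\Big)\operatorname{CT}h(y,\epsilon y), \tag{10}$$
where products of vectors are entrywise.

**Step 3: A degree count.** Since $\operatorname{CT}$ is invariant under sign changes, (10) equals $2^{-k}\operatorname{CT}\tilde h(y,y)$, where
$$\tilde h(y,z)=\sum_{\delta,\epsilon\in\{\pm1\}^M}\Big(\prod_w\delta_w\epsilon_w\Big)h(\delta y,\epsilon z)=\frac{\tilde q(y,z)}{\prod_{b=1}^{k-1}\big(\xi_b^2-(\xi_b')^2\big)}.$$
The polynomial $\tilde q$ is homogeneous and odd in each of its $2k$ variables. It is therefore zero or of degree at least $2k$. The denominator has degree $2k-2$ and does not vanish identically on $z=y$. Thus $\tilde h(y,y)$ is zero or homogeneous of degree at least $2$, and (10) vanishes. ∎

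### C.3 Choice of Basis

**Lemma 5.** Let $(z_t)$ be a family of real points of $W$ on which the value of each connected diagram is bounded, with a bound that may depend on the diagram. Then there are $g_t\in GL_N(\mathbb R)$ such that the family $(g_t\cdot z_t)$ is bounded.

*Proof.* Let $\hat z_t$ be a point of least norm in the closure of the real orbit of $z_t$. It suffices to show that $(\hat z_t)$ is bounded, since we can then choose $g_t\cdot z_t$ within distance $1$ of $\hat z_t$. Every diagram has the same value at $\hat z_t$ as at $z_t$. The orbit closure is invariant, so $\|g\cdot\hat z_t\|\ge\|\hat z_t\|$ for every real $g$.

Suppose that $\|\hat z_t\|\to\infty$ along a sequence, and let $z$ be a limit point of $\hat z_t/\|\hat z_t\|$. Then $\|g\cdot z\|\ge\|z\|=1$ for every real $g$. By homogeneity, every connected diagram vanishes at $z$.

At the identity, the derivative of $\|g\cdot z\|^2$ vanishes in real directions by minimality. It vanishes in imaginary directions because $z$ and the action are real. By Lemma 1(ii), the complex orbit of $z$ is closed. By Lemma 1(i), no invariant polynomial separates it from the closed orbit $\{0\}$. This contradicts Lemma 1(iii). ∎

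### C.4 Proof of Theorem 2

Take the data of Lemma 4, let $N$ be the size of $D$, and put
$$z_t=(tD,\ t^{p+1}R,\ t^{-p}u_1,\ t^{-p}u_2,\ v_1,\ v_2),\qquad0<t\le1.$$
In the notation of (9), the value of a connected diagram at $z_t$ is its value at $z_1$ multiplied by
$$t^{\ell+(p+1)e-pm}.$$
If $e\ge m$, the exponent is nonnegative. Otherwise the diagram is a tree and the exponent is $\ell+m-p-1$. This is negative only when $\ell+m\le p$, in which case the value is zero by Lemma 4(ii).

Lemma 5 now gives $g_t$ and $B>0$ with $\|g_t\cdot z_t\|\le B$. Define $A_t'=t\,g_tDg_t^{-1}$. Then $\|A_t'\|\le B$ and
$$T(A_t')=t^{-1}(g_t\otimes g_t)\,T\,(g_t\otimes g_t)^{-1}.$$
Since $P$ commutes with $g_t\otimes g_t$, the bound on the second entry of $g_t\cdot z_t$ and (2) give
$$2/\sigma_s(A_t')\le B\,t^{-p-2}.$$

The vectors $\tilde u_i=t^{-p}g_t^{-T}u_i$ and $\tilde v_j=g_tv_j$ have norm at most $B$. By Lemma 4(i),
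$$(\tilde u_1\otimes\tilde u_2)^TT(A_t')(\tilde v_1\otimes\tilde v_2)=t^{-2p-1}.$$
Hence $0<\sigma(A_t')\le B^4t^{2p+1}$. The matrices $A_t=A_t'/B$ have all the required properties. ∎

## D Proof of Theorem 3

### D.1 Key Lemma

**Lemma 6.** Under Assumptions 1 and 2,
$$\frac{\sigma^2}{8n\|A\|^2}\le r\le\frac{\sigma^2}{\gamma^2n\|A\|^2},\qquad \frac{\sigma_s^2}{8n\|A\|^2}\le r_s\le\frac{\sigma_s^2}{\gamma^2n\|A\|^2}.$$

*Proof.* Scaling $A$ changes neither the rates nor $\gamma$, so let $\|A\|=1$. For (3), put $\mathcal U=\mathbb R^{n^2}$ and $\sigma_*=\sigma$. For (4), put $\mathcal U=\ker\Pi$ and $\sigma_*=\sigma_s$.

In either case the rate is $\lambda_{\min}(J+Q)$, where $Q$ is positive semidefinite with kernel $\mathbf 1\otimes\mathcal U$. By Assumption 2, the nonzero eigenvalues of $Q$ are at least $2$. The matrix $J$ is an orthogonal projector, and $\gamma^2I\preceq H_iH_i^T\preceq4I$. Hence, for $y=\operatorname{vec}X$,
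$$\tfrac14\|\mathcal L(X)\|_F^2\le\|J(\mathbf 1\otimes y)\|^2\le\gamma^{-2}\|\mathcal L(X)\|_F^2.$$
The Rayleigh quotient at $\mathbf 1\otimes y$, with $y\in\mathcal U$ attaining $\sigma_*$, gives the upper bounds.

For the lower bounds, write $x=\mathbf 1\otimes y+\zeta$ with $y\in\mathcal U$ and $\zeta\perp\mathbf 1\otimes\mathcal U$. Then $E:=x^T(J+Q)x\ge\|Jx\|^2+2\|\zeta\|^2$, and
$$\tfrac12\sigma_*\|y\|\le\|Jx\|+\|\zeta\|\le\sqrt{3E/2}.$$
Using $\sigma_*\le2$, we obtain
$$\|x\|^2=n\|y\|^2+\|\zeta\|^2\le\frac{6nE}{\sigma_*^2}+\frac E2\le\frac{8nE}{\sigma_*^2}.$$
This proves the lower bounds. ∎

### D.2 Proof of Theorem 3

(i) The additional term in the definition of $r_s$ is positive semidefinite, so $r\le r_s$. Normalize $\|A\|=1$. Theorem 1 and Lemma 6 give
$$r_s\le\frac{2\sqrt2\,\sigma}{\gamma^2n}\le\frac{2\sqrt2\,\sqrt{8nr}}{\gamma^2n}=\frac8{\gamma^2}\sqrt{\frac rn}.$$

(ii) This follows from Lemmas 2 and 6.

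(iii) Take $A_t$ from Theorem 2, let $n=2N$, and define
$$\hat A_t=\frac12\begin{bmatrix}A_t+3I&A_t-3I\\A_t-3I&A_t+3I\end{bmatrix}.$$
This matrix is orthogonally similar to $\operatorname{diag}\{A_t,3I\}$, so its norm is $3$. Every row contains an off-diagonal entry $((A_t)_{ii}-3)/2$, of modulus at least $1$. By (5), $\gamma(\hat A_t)\ge1/3$.

The Lyapunov operator of $\operatorname{diag}\{A_t,3I\}$ acts separately on the four blocks of $X$. On the first block it is the Lyapunov operator of $A_t$, and on the other three its singular values are at least $2$. Since $\sigma(A_t)\le\sigma_s(A_t)\le2$, we have
$$\sigma(\hat A_t)=\sigma(A_t)>0,\qquad\sigma_s(\hat A_t)=\sigma_s(A_t).$$
Lemma 6 and Theorem 2 now give the stated bounds. ∎

## References

[1] W. Deng, Y. Hong, B. D. O. Anderson and G. Shi, Network flows that solve Sylvester matrix equations, *IEEE Trans. Automat. Control* 67 (2022), 6731–6738. Theorem numbers refer to arXiv:1911.08760.

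[2] G. Shi, B. D. O. Anderson and U. Helmke, Network flows that solve linear equations, *IEEE Trans. Automat. Control* 62 (2017).

[3] X. Zeng, S. Liang, Y. Hong and J. Chen, Distributed computation of linear matrix equations: an optimization perspective, *IEEE Trans. Automat. Control* 64 (2019).

[4] W. Deng, X. Zeng and Y. Hong, Distributed computation for solving the Sylvester equation based on optimization, *IEEE Control Syst. Lett.* 4 (2020), 414–419.

[5] R. Byers and S. Nash, On the singular "vectors" of the Lyapunov operator, *SIAM J. Algebraic Discrete Methods* 8 (1987), 59–66.

[6] S. Chen and Y. Tian, Note on "On the singular 'vectors' of the Lyapunov operator" by R. Byers and S. Nash, *SIAM J. Matrix Anal. Appl.* 36 (2015), 1069–1072.

[7] D. Kressner and B. Vandereycken, A counterexample to the symmetric-maximizer conjecture for Lyapunov operators, arXiv:2608.20875 (2026).

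[8] N. Kalantarova and L. Tunçel, On the spectral structure of Jordan–Kronecker products of symmetric and skew-symmetric matrices, arXiv:1805.09737 (2018).

[9] H. Weyl, *The Classical Groups*, Princeton University Press, 1939.

[10] G. Kempf and L. Ness, The length of vectors in representation spaces, in *Algebraic Geometry*, Lecture Notes in Math. 732, Springer, 1979, 233–243.

[11] D. Mumford, J. Fogarty and F. Kirwan, *Geometric Invariant Theory*, 3rd ed., Springer, 1994.

[12] E. R. Speer, Analytic renormalization, *J. Math. Phys.* 9 (1968).

[13] P. Erdős, L. Lovász and J. Spencer, Strong independence of graphcopy functions, in *Graph Theory and Related Topics*, Academic Press, 1979.

[14] M. Brion and M. Vergne, Arrangement of hyperplanes I: rational functions and Jeffrey–Kirwan residue, *Ann. Sci. École Norm. Sup.* 32 (1999).
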